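# On Secure Network Coding with Colluding Eavesdroppers: The Packet Size Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the secret message capacity of an erasure network with state feedback, counted in packets, depends on the size of a packet. We study the three two-unicast networks of Agarwal, Cardone and Fragouli, whose relays have no private randomness, and let eavesdroppers on different links collude. For the Y- and the RY-network we give the capacity region for every collection of wiretap sets. It is a linear program in which the packet size does not appear. For the X-network the packet size matters. We exhibit an instance, with finite source randomness and any four links tapped, whose symmetric capacity with $L$-bit packets is $8/25-2^{-\Theta(L)}$. No finite packet size attains the limit, even with nonlinear codes of unbounded length. With unlimited source randomness and four tapped links, we give for every packet size an X-network whose capacity is strictly larger with longer packets.

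## I. Introduction

Secure capacities of erasure networks with feedback are customarily counted in packets. Agarwal, Cardone and Fragouli [1] follow this convention for three networks with two unicast sessions, and their capacity regions involve only erasure probabilities and randomness rates. Their eavesdropper taps one link, which amounts to an eavesdropper on every link and no collusion. We ask: *if the eavesdroppers collude, does the packet size still drop out?*

One expects that it does, since a code may span arbitrarily many packets. We prove that it does for the two networks with one relay, and that it fails for the X-network, which has two. Hence no formula in the erasure probabilities and randomness rates alone, and in particular no linear program (LP) of the kind in [1], can give the capacity of the X-network under collusion.

The effect comes from mixing the two sessions. In our instance, meeting the LP bound requires that a tap on one source link reveal nothing about the traffic on the shared link. Taps on both source links must reveal something. The bound then requires this knowledge to concern individual packets of the shared link, so that overhearing those packets partly repeats it. A long packet can hold an entire block code and nearly meets both demands. A packet of bounded size cannot.

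**Related Work.** The single link was solved in [2], and the triangle network with one tap in [4]. The closest work on collusion is [3], which solves the line network when one link or all links are tapped and gives an LP outer bound in between. None of the expressions in [1]–[4] depends on the packet size.

For error-free networks, coding capacity is independent of the alphabet [5]. The known alphabet and packet-length requirements in secure network coding [6], [7] concern exactly secure codes for one use of the network, not asymptotic rates. The capacity of a sum-network can depend on the alphabet [8], but there the function to be computed changes with it. We know of no earlier erasure wiretap network whose normalized capacity was shown to depend on the packet size.

Our link scheme combines the ARQ and expansion method of [3] with coset coding [9]. Lemma 5 adapts the key accounting of [1]–[3]. Lemma 6 is an entropic relative of a fact in [10]: noise sensitivity at one noise level implies it at all levels. Its proof uses conditioning on a sparse sample, as in [11], and a conditionally independent copy, as in [12].

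**Paper Organization.** Section II gives the model and the results. Section III gives the schemes, the converses and the evaluation of the examples. Section IV concludes. Three lemmas are proved in the appendices.

## II. System Model and Main Results

**Notation.** We write $Y^i=(Y_1,\dots,Y_i)$ and $Y_T=(Y_i)_{i\in T}$. A packet is an element of $\mathbb F_q^L$, and $Q=q^L$. Entropies are in base $Q$, that is, in packets.

The networks of [1] are the following.

- *Y-network.* Links 1 and 2 join two sources to a relay. Link 3 joins the relay to a common destination.
- *RY-network.* Link 3 joins a source holding both messages to a relay. Links 1 and 2 join the relay to two destinations.
- *X-network.* Links 1 and 2 join two sources to relay $\mathsf M_1$. Link 3 joins $\mathsf M_1$ to relay $\mathsf M_2$. Links 4 and 5 join $\mathsf M_2$ to the destinations of $W_1$ and $W_2$.

In slot $i$, link $j$ carries a packet $X_{ji}$. The receiver's output $Y_{ji}$ is erased with probability $\delta_j<1$. The output $Z_{ji}$ of the eavesdropper, Eve, is erased with probability $\delta_{jE}>0$. All erasures are independent. After each slot the receivers' erasure states $F_i$ become public.

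Relays are deterministic functions of their earlier outputs and the earlier feedback. The source feeding link $j$ also has private randomness of entropy at most $n\rho_j$, with $0<\rho_j\le\infty$. In [1] this rate is finite in the RY-network and infinite otherwise.

Eve taps an unknown set $S$ from a family $\mathcal W$, which is closed under subsets and contains all single links. A link that cannot be overheard is modelled by $\delta_{jE}=1$.

**Definition 1.** A pair $(R_1,R_2)$ is *achievable* if there are schemes of length $n\to\infty$, with independent uniform messages, such that $H(W_k)/n\to R_k$, the error probability vanishes, and $I(W_1,W_2;Z_S^n,F^n)\to0$ for every $S\in\mathcal W$. The capacity region is the closure of the achievable pairs. The *symmetric capacity* $C(Q)$ is the supremum of the $R$ for which $(R,R)$ is achievable.

Let $r_j$ be the total rate of the messages routed over link $j$. Define

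$$
\begin{aligned}
p_j&=\frac{(1-\delta_j)\delta_{jE}}{1-\delta_j\delta_{jE}},\qquad a_j=\min\{r_j+\rho_j,\ 1-\delta_j\},\\
e_j&=\min\{p_j(r_j+\rho_j),\ p_jr_j+\delta_{jE}(1-\delta_j-r_j)\},
\end{aligned}\tag{1}
$$

with the convention $\rho_j=\infty$ for a link leaving a relay. Here $a_j$ is the entropy rate that can cross the link, and $e_j$ is the part that can stay hidden from a tap. Put

$$(b_j(S),\pi_j(S))=\begin{cases}(e_j,p_j),& j\in S,\\ (a_j,1),& j\notin S.\end{cases}$$

Since $a_j$ and $e_j$ are minima of affine functions, the constraints below define LPs.

**Theorem 1.** *In the Y- or the RY-network, let $\mathcal I$ and $\mathcal O$ be the links entering and leaving the relay. For every $\mathcal W$ and every $Q$, the capacity region consists of the nonnegative pairs with $r_j\le e_j$ for all $j$ and*

$$\sum_{j\in\mathcal O}\frac{r_j}{\pi_j(S)}\le\sum_{j\in\mathcal I}b_j(S)\qquad\text{for all }S\in\mathcal W.\tag{2}$$

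**Theorem 2.** *Consider the X-network with $\delta_3=0$ and any $\mathcal W$. For every $Q$, an achievable pair satisfies $r_j\le e_j$ for $j\ne3$ and*

$$\frac{R_1}{\pi_4(S)}+\frac{R_2}{\pi_5(S)}\le\pi_3(S)\min\{1,\ b_1(S)+b_2(S)\}\qquad\text{for all }S\in\mathcal W.\tag{3}$$

*Conversely, suppose that a nonnegative pair satisfies these constraints and also $R_k\le\delta_{3E}e_k$ for $k=1,2$. Then for every $q$ and $\theta\in(0,1)$, the pair $(1-\theta)(R_1,R_2)$ is achievable for all sufficiently large $L$.*

The next two theorems are our main results.

**Theorem 3.** *Consider the X-network with $\delta_j=0$ and $\delta_{jE}=4/5$ on all links, and $\rho_1=\rho_2=97/400$. Let Eve tap any four links. Then for every $Q$,*

$$C(Q)\le\tfrac{8}{25}\left(1-10^{-9}Q^{-3}\right).$$

*On the other hand, there is $c>0$ such that $C(q^L)\ge\frac8{25}-2^{-cL}$ for all sufficiently large $L$.*

**Theorem 4.** *Fix $Q_0\ge2$ and $0<\tau\le10^{-10}Q_0^{-3}$. Consider the X-network with unlimited source randomness and*

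$$\delta_1=\delta_2=\tfrac7{16},\qquad\delta_3=\delta_4=\delta_5=0,\qquad\delta_{3E}=\tau,\qquad\delta_{jE}=\tfrac45\ \ (j\ne3).$$

*Let Eve tap any four links. Then for every $q$ and all sufficiently large $L$, we have $C(q^L)>\max_{Q\le Q_0}C(Q)$.*

Theorem 4 changes nothing in the model of [1] except the number of taps.

## III. Secure Capacity Characterization

### A. Achievability

Each constraint in Theorems 1 and 2 bounds a linear function of the rates by a concave one, and is strict at the origin. After scaling the rates by $1-\theta$, we may therefore assume that all constraints are strict.

All schemes are $\mathbb F_q$-linear. Their matrices are drawn uniformly and independently, are public, and are fixed at the end by averaging. "With high probability" (w.h.p.) means with probability $1-o(1/n)$ over matrices and erasure patterns. A scheme that w.h.p. decodes correctly and leaks nothing meets Definition 1.

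Packet counts are w.h.p. within $O(n^{2/3})$ of their means. We allow margins of order $n^{3/4}$ in time and randomness, paid for by idle slots. The hops operate in turn and are pipelined over many independent rounds.

We use one fact about random matrices.

**(R)** A uniform $k\times m$ matrix has rank $\min\{k,m\}-\Delta$, where $\mathbb E\Delta\le q^{-|k-m|}$.

Indeed, for $k\le m$ the left kernel has $q^\Delta-1\ge\Delta$ nonzero vectors, and their expected number is below $q^{k-m}$. In particular, if a vector has entropy at least $N+\Omega(n)$ given a linear view, then a random linear hash of it to $N$ packets is w.h.p. uniform and independent of that view.

#### 1) One link

We drop the link index. The sender has randomness of rate $\rho>0$ and a message $W$ of rate $r<e$. Since $p\le\delta_E$, (1) gives $a>r$ and $pa\le e\le pr+\delta_E(a-r)$. Hence we can write

$$a=a'+a'',\qquad e=\delta_Ea'+pa'',\qquad a'\ge0,\quad a''\ge r.$$

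If $\delta=0$ we take $a''=a$. Otherwise we make $a''>r$, at an arbitrarily small cost in $e$.

*Key-sharing phase.* The sender draws a uniform string of $na'\delta_E/p+o(n)$ packets. It sends random linear functions of this string, each once, until $na'$ packets have arrived. Call these $A'$. About $na'(1-\delta\delta_E)/(1-\delta)=na'\delta_E/p$ packets are heard by the receiver or by Eve. By (R), they are w.h.p. jointly uniform.

*Message-transmission phase.* Let $A=(A',A'')$, where $A''$ has $na''$ packets. Let $U$ be a prescribed linear function of $A$ whose restriction to $A''$ has rank $nr+\Omega(n)$ packets, for instance $U=A$. With a random matrix $\Phi$, the sender draws $A''$ uniformly subject to $\Phi U=W$, and sends it by ARQ. The receiver computes $\Phi U$. Decoding does not rely on the randomness being uniform.

The two phases take time $a/(1-\delta)\le1$ and use randomness of rate $a'\delta_E/p+a''-r\le e/p-r\le\rho$.

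W.h.p. the map $A''\mapsto\Phi U$ is onto. The scheme is then equivalent to an experiment in which $A$ is uniform, $\Phi$ is independent of the transmissions, and $W$ is defined as $\Phi U$.

A tap reveals a subset of $A$, together with packets independent of $A$. Each packet of $A'$ is hidden with probability $\delta_E$ and each packet of $A''$ with probability $p$, independently. So $A$ has entropy rate $b(S)$ given Eve's view. With $U=A$, the message is secret because $r<e$.

#### 2) The Y- and the RY-network

Each link in $\mathcal I$ uses the scheme above with $U=A$. The relay decodes both messages and holds the vector $V$ of all received packets. Eve's upstream view is independent of the messages. Given that view and the messages, $V$ has entropy rate at least $\sum_{\mathcal I}b_j(S)-R_1-R_2$.

For $j\in\mathcal O$, choose $\rho_j'$ slightly above $r_j(1/p_j-1)$. Then $r_j<e_j$ still holds with $\rho'_j$ in place of $\infty$, and (2) gives

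$$\sum_{j\in S\cap\mathcal O}\rho_j'<\sum_{j\in\mathcal I}b_j(S)-R_1-R_2 .$$

The relay hashes $V$ to a string of rate $\rho'_j$ for each $j\in\mathcal O$, and uses it as the randomness for link $j$. By (R), the strings for the tapped links are jointly uniform and independent of the messages and the upstream view.

Given the messages, the upstream view and the views of the tapped outgoing links are thus independent. None has a law that depends on the messages. This proves achievability in Theorem 1.

#### 3) The X-network

Choose $h_k$ with $R_k/\delta_{3E}<h_k<e_k$ and $h_1+h_2<1$. This is possible by the extra hypothesis of Theorem 2 and by (3) for $S=\{3\}$.

Split the packets $A_k$ of source $k$ into $n/L$ blocks, dividing both $A_k'$ and $A_k''$ as evenly as possible. A block is an array with packets as its rows and with $L$ columns. For each block draw a matrix with $L$ rows,

$$\Gamma=\begin{pmatrix}H_1&0\\0&H_2\\G_1&G_2\end{pmatrix},$$

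where $H_k$ has $\lfloor h_kL\rfloor$ rows. Relay $\mathsf M_1$ stacks the corresponding blocks of the two sources and multiplies by $\Gamma$. It then sends the $L$ *columns* of the resulting $L\times L$ array as $L$ packets.

Source $k$ uses the link scheme with $U_k$ equal to the list of products of the matrices $H_k$ with its blocks. For large $L$, the rank condition on $U_k$ follows from (R) and $\min\{h_k,a_k''\}>R_k$. Relay $\mathsf M_2$ reads off $U_1$ and $U_2$, decodes, and acts like the relay above with $V=X_3^n$.

Fix $S$. In a block, let $u_k$ count the packets of source $k$ that are hidden from Eve. It is a sum of $O(L)$ independent indicators with mean $b_kL+O(1)$, and these means average to $b_kL+o(1)$ over the blocks. Given her view of links 1 and 2, the output columns are independent. Each has entropy, in field symbols, equal to the rank of $\Gamma$ on the hidden coordinates.

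Call the block *good* if $H_1$ and $H_2$ have full row rank on those coordinates. Since $h_k<e_k\le b_k$, Hoeffding's inequality and (R) show that a block is bad with probability $2^{-\Omega(L)}$. In a good block, apply (R) to $(G_1\ G_2)$ on the kernel of the first two block rows. The rank of $\Gamma$ on the hidden coordinates is then

$$\min\{L,u_1+u_2\}-\Delta,\qquad \mathbb E\Delta\le q^{-|L-u_1-u_2|}.$$

Eve misses each column independently with probability $\pi_3\ge\delta_{3E}$, and the blocks are independent. So w.h.p. the following hold given her view of links 1–3.

(i) $U_1$ given $U_2$ has entropy rate at least $\delta_{3E}h_1-O(1/L)>R_1$, and symmetrically for $U_2$. Thus this view is independent of $(W_1,W_2)$.

(ii) $X_3^n$ has entropy rate at least $\pi_3\min\{1,b_1+b_2\}-O(L^{-1/2})$. If $b_1+b_2$ is bounded away from 1, Hoeffding's inequality improves the error term to $2^{-\Omega(L)}$.

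For large $L$, (ii) and (3) give $\mathsf M_2$ the entropy that it needs for links 4 and 5. This proves achievability in Theorem 2.

### B. Converse

**Step 1: bounds that ignore the packet size.** Fix $S$. Let $\sigma_j=\delta_{jE}$ for $j\in S$ and $\sigma_j=1$ otherwise. Order the transmissions by slot and then by link. Let $G_{ji}$ be Eve's view, including feedback, just before transmission $i$ on link $j$, and let $G$ be her final view. Put

$$g_j=(1-\delta_j)\sigma_j\sum_{i=1}^nH(X_{ji}\mid Y_j^{i-1},G_{ji}).$$

**Lemma 5.** *Let $\mathcal I,\mathcal O$ be disjoint sets of links such that the inputs on $\mathcal O$ are functions of earlier outputs on $\mathcal I$ and earlier feedback. Then*

$$H(Y_{\mathcal I}^n\mid G)+\sum_{j\in\mathcal O}(1-\sigma_j)\sum_iH(X_{ji}\mid G_{ji})\le\sum_{j\in\mathcal I}g_j.\tag{4}$$

*Moreover, $nr_j-o(n)\le g_j\le nb_j(S)+o(n)$. Inequality (4), and the upper bound on $g_j$ for $j\neq3$, also hold for an observer who in addition sees link 3 without erasures.*

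Taking $S=\{j\}$ gives $r_j\le e_j$. Now apply (4) at the last relay. Its first term is at least $n(R_1+R_2)-o(n)$, by decodability and secrecy. The term of $j\in\mathcal O$ is at least

$$\frac{1-\sigma_j}{(1-\delta_j)\sigma_j}\,g_j=\Big(\frac1{\pi_j}-1\Big)g_j .$$

Hence

$$n\sum_{j\in\mathcal O}\frac{r_j}{\pi_j}\le\sum_{j\in\mathcal I}g_j+o(n),$$

which proves (2).

In the X-network with $\delta_3=0$, the right side is $g_3+o(n)$, and $g_3=\pi_3\sum_iH(X_{3i}\mid X_3^{i-1},G_{3i})$. This last sum is at most $n$. By (4) at $\mathsf M_1$ for the stronger observer, it is also at most $n(b_1+b_2)+o(n)$. This proves (3) and completes Theorems 1 and 2.

**Step 2: an inequality that sees the packet size.** For a random vector $U$ of length $n$, let $U[t]=U_T$, where the independent random set $T$ contains each index independently with probability $t$. From now on, all entropies are conditioned on the sampling sets and on $F^n$. We write $h=H/n$ and $\iota=I/n$.

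Let $E$ be side information with $(U,E)$ independent of $T$. The function $t\mapsto h(U[t]\mid E)$ is concave, which is a form of Han's inequality: its derivative $\frac1n\sum_iH(U_i\mid U_{T\setminus\{i\}},E)$ is nonincreasing. Therefore

$$d_{U|E}(t):=h(U[t]\mid E)-t\,h(U\mid E)$$

is concave, nonnegative, and zero at $t=0,1$. Also

$$h(U\mid U[t],E)=(1-t)\,h(U\mid E)-d_{U|E}(t).\tag{5}$$

**Lemma 6.** *Let $X$ be a vector of $n$ packets and $B$ any discrete random vector of length $n$ with finite entropy. For $t,x\in(0,1)$,*

$$\iota(X[x];B[t])\le x\,Q(\ln Q)^{-2/3}\alpha^{1/3},\qquad\alpha=1-h(X\mid B[t^2])+2d_B(t)+2x.$$

So if $B$ has nearly independent entries and $X$ is nearly uniform given one sample of $B$, then even a denser sample says little about a few packets of $X$.

**Step 3: the bound (3) cannot be met.** Lemma 6 has the following consequence.

**Lemma 7.** *Let $A,B$ be independent vectors with $h(A),h(B)\le9/16$, and let the vector $X$ of $n$ packets be a function of them (all given $F^n$). Let $s=1/5$, $0<\tau\le4/5$ and $\eta=10^{-9}Q^{-3}$. Then the following cannot all hold:*

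$$h(X\mid A[s])\ge1-\eta,\qquad h(X\mid B[s])\ge1-\eta,\qquad h(X\mid A[s],B[s],X[1-\tau])\ge0.9\,\tau(1-\eta).\tag{6}$$

Consider the network of Theorem 3, with $\tau=4/5$, or that of Theorem 4. We claim that

$$C(Q)\le0.4\,\tau(1-\eta).\tag{7}$$

Otherwise, by adding idle slots, we obtain an achievable symmetric rate $R$ with $0.4\tau(1-\eta)<R<0.4\tau$. Put $A=Y_1^n$, $B=Y_2^n$ and $X=X_3^n$. Given $F^n$, the vectors $A$ and $B$ are independent and determine $X$.

For large $n$, both have entropy rate at most $9/16$. In Theorem 3 this is because $R+97/400<9/16$, and in Theorem 4 because $1-\delta_1=1-\delta_2=9/16$. Taps on links 1, 2 and 3 reveal samples $A[s]$, $B[s]$ and $X[1-\tau]$, respectively.

Let $j\in S\cap\{4,5\}$, and let $E'$ be any part of Eve's view of the other links. By concavity, and because a message is decodable from $X_j^n$ but secret from Eve,

$$h(Z_j^n\mid E')\ge\frac{s}{1-s}\,h(X_j^n\mid E',Z_j^n)\ge\frac R4-o(1).$$

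Now $X$ determines $X_4^n$ and $X_5^n$, and it retains entropy rate $2R-o(1)$ given Eve's whole view. The chain rule therefore gives, for any part $E'$ of her view of links 1–3,

$$h(X\mid E')\ge2R+\frac R4\,|S\cap\{4,5\}|-o(1).\tag{8}$$

For $S=\{1,3,4,5\}$, (8) and (5) give

$$2.5R-o(1)\le h(X\mid A[s],X[1-\tau])\le\tau\,h(X\mid A[s]).$$

This is the first inequality of (6) for large $n$. The set $\{2,3,4,5\}$ gives the second. For $S=\{1,2,3,4\}$, the right side of (8) is $2.25R-o(1)$, which gives the third. This contradicts Lemma 7 and proves (7).

### C. Numerical Evaluations

**Proof of Theorem 3.** The upper bound is (7). At $R_1=R_2=0.32$ we have $a_k=0.5625$ and $e_k=0.45$ for $k=1,2$. Constraint (3) reads as follows.

| Taps among links 1–3 | Largest left side | Right side |
|---|---|---|
| link 3 not tapped | $0.8$ | at least $0.9$ |
| link 3 and at most one of 1, 2 | $0.8$ | $0.8$ |
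| links 1, 2 and 3 | $0.72$ | $0.72$ |

The other hypotheses of Theorem 2 hold strictly. Run its scheme at rate $0.32(1-\theta)$ with $h_1=h_2=0.42$. For small $\theta$, the sum $b_1+b_2$ is near $0.9$, $1.0125$ or $1.125$, so the error term in (ii) is $2^{-\Omega(L)}$ uniformly in $\theta$. By concavity, (3) has slack $\Omega(\theta)$, and all other margins are constant. So $\theta=2^{-cL}$ suffices for a small $c>0$. ∎

**Proof of Theorem 4.** Take $R_1=R_2=R=0.4\tau(1-\tau)$. For $k=1,2$ we have $a_k=9/16$, $p_k=9/13$ and

$$e_k=0.45-\tfrac7{65}R\ge0.45(1-\tau).$$

In the three cases of the table, the largest left sides are $\tau(1-\tau)$, $\tau(1-\tau)$ and $0.9\tau(1-\tau)$. The right sides are at least $0.9(1-\tau)$, $\tau$ and $0.9\tau(1-\tau)$. Also $R\le\tau e_k$, and $r_j\le e_j$ for $j\neq3$.

By Theorem 2, $\liminf_LC(q^L)\ge0.4\tau(1-\tau)$. By (7), $C(Q)\le0.4\tau(1-10\tau)$ for all $Q\le Q_0$. ∎

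**Three taps suffice.** In the network of Theorem 3, change the parameters to $\delta_{4E}=9/11$, $\delta_{5E}=1$ and $\rho_1=\rho_2=81/400$, and let Eve tap any three links. At $R=0.36$ we have the same $a_k$ and $e_k$, the same table, and $R=\delta_{3E}e_k$. The right side of (8) becomes $2R+\frac29R\,|S\cap\{4\}|-o(1)$. Step 3 then applies with the sets $\{1,3,4\}$, $\{2,3,4\}$ and $\{1,2,3\}$. Thus $C(q^L)\to9/25$, while $C(Q)<9/25$ for every $Q$.

## IV. Conclusions

Under collusion, the Y- and the RY-network still have LP capacity regions that ignore the packet size. The X-network does not. The gaps that we prove are numerically very small, and their role is to rule out any exact description that omits the packet size.

Three questions remain open. We do not know whether two taps suffice for the effect. We do not know whether a single X-network with unlimited source randomness shows it at every packet size, since the network of Theorem 4 depends on $Q_0$. Finally, Theorem 2 leaves open the long-packet region when $R_k>\delta_{3E}e_k$ or $\delta_3>0$.

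## Appendix A: Proof of Lemma 5

Let $\Psi$ be the entropy of the outputs so far on $\mathcal I$, given Eve's current view. The erasure indicators of a transmission are independent of its input and of the past, and they enter her view. There are three cases.

- A transmission on $j\in\mathcal I$ can raise $\Psi$ only if the receiver gets it and Eve does not. It then raises $\Psi$ by at most $H(X_{ji}\mid Y_j^{i-1},G_{ji})$.
- On $j\in\mathcal O$, the input is determined by those outputs and $G_{ji}$. So $\Psi$ falls by $(1-\sigma_j)H(X_{ji}\mid G_{ji})$.
- Other transmissions do not raise $\Psi$.

Summing gives (4). This argument allows $\sigma_3=0$.

Let $W$ be the messages routed over link $j$. Then $H(W\mid Y_j^n,F^n)=o(n)$, by Fano's inequality. For a link fed by one of two sources, this also uses that the outputs of the other source link are independent of $(W,Y_j^n)$ given $F^n$. Secrecy and (4), with $\mathcal I=\{j\}$ and $\mathcal O=\emptyset$, give $g_j\ge nr_j-o(n)$.

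For the upper bound we drop the index $j$. If the link is not tapped, then

$$g\le(1-\delta)\sum_iH(X_i\mid Y^{i-1},F^{i-1})=H(Y^n\mid F^n)\le na+o(n).$$

If it is tapped, let $P_i$ consist of $F_i$ and Eve's erasure indicator on this link. Future indicators are independent of the past. So for $K$ empty or $K=W$,

$$
\begin{aligned}
H(Y^n,Z^n\mid K,P^n)&=(1-\delta\delta_E)\sum_iH(X_i\mid Y^{i-1},Z^{i-1},K,P^{i-1}),\\
H(Y^n\mid K,P^n)&=(1-\delta)\sum_iH(X_i\mid Y^{i-1},K,P^{i-1}).
\end{aligned}
$$

With $K$ empty, the first identity gives $g\le pH(Y^n,Z^n\mid P^n)$. For a source link this is at most $np(r+\rho)+o(n)$. With $K=W$, the two identities give

$$pH(Y^n,Z^n\mid W,P^n)\le\delta_EH(Y^n\mid W,P^n)\le n\delta_E(1-\delta-r)+o(n).$$

Adding $pH(W)$ proves $g\le ne+o(n)$. These upper bounds do not use secrecy, so they also hold for the stronger observer on links other than 3. ∎

## Appendix B: Proof of Lemma 6

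The bound is concave in $\alpha$, so it suffices to prove it for each value of $F^n$.

Let $J,T,T'$ be independent sampling sets of densities $x,t,t$, and let $K=(J,X_J)$. Let $u$ be the uniform distribution on packets. Let $\chi_i\in\mathbb R^Q$ be the point mass at $X_i$ minus $u$, so that $\|\chi_i\|_2\le1$. Define

$$\xi_i=\mathbb E[\chi_i\mid K,T,B_T],\qquad\zeta_i=\mathbb E[\chi_i\mid K,T',B_{T'}],\qquad\phi=\frac1n\sum_i\mathbb E\|\xi_i\|_2^2 .$$

For any distribution $P$ on packets, Pinsker's inequality and the $\chi^2$ bound on relative entropy give

$$\|P-u\|_2^2\le(1-H(P))\ln Q\le Q\|P-u\|_2^2.\tag{9}$$

By the chain rule, $H(X_J\mid B_T)=x\sum_iH(X_i\mid X_{J\cap\{1,\dots,i-1\}},B_T)$, which is at least $x\sum_iH(X_i\mid K,B_T)$. Since $h(X_J)\le x$, (9) yields

$$\iota(X[x];B[t])\le\frac{xQ}{\ln Q}\,\phi.\tag{10}$$

It remains to show that $\phi^3\le\alpha\ln Q$.

*The two estimates are correlated.* Given $(X,B,J)$, the vectors $\xi_i$ and $\zeta_i$ are independent and have the same mean $\bar\xi_i$. By Cauchy–Schwarz,

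$$\mathbb E\langle\xi_i,\zeta_i\rangle=\mathbb E\|\bar\xi_i\|_2^2\ge\big(\mathbb E\langle\bar\xi_i,\chi_i\rangle\big)^2=\big(\mathbb E\|\xi_i\|_2^2\big)^2 .$$

By Jensen's inequality, $\frac1n\sum_i\mathbb E\langle\xi_i,\zeta_i\rangle\ge\phi^2$.

*Their correlation is small.* Draw $\tilde X$ from the conditional law of $X$ given $(K,T,B_T)$, conditionally independently of everything else. Define $\tilde\chi_i$ from $\tilde X_i$ as before, and put

$$\omega_i=\mathbb E[\tilde\chi_i\mid K,T,T',B_{T'}],\qquad\tilde\phi=\frac1n\sum_i\mathbb E\|\omega_i\|_2^2 .$$

Then $\mathbb E\langle\xi_i,\zeta_i\rangle=\mathbb E\langle\tilde\chi_i,\zeta_i\rangle=\mathbb E\langle\omega_i,\zeta_i\rangle$. Cauchy–Schwarz gives $\phi^2\le(\tilde\phi\phi)^{1/2}$, that is, $\phi^3\le\tilde\phi$.

By (9) and subadditivity of entropy,

$$\frac{\tilde\phi}{\ln Q}\le1-h(\tilde X\mid K,B_{T'})=1-h(\tilde X\mid K,B_{T\cap T'})+\iota(\tilde X;B_{T'}\mid K,B_{T\cap T'}).\tag{11}$$

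The vectors $\tilde X$ and $X$ have the same joint law with $(K,T,T',B_T)$, and $T\cap T'$ has density $t^2$. So

$$h(\tilde X\mid K,B_{T\cap T'})=h(X\mid K,B_{T\cap T'})\ge h(X\mid B[t^2])-x .$$

By data processing, the last term of (11) is at most

$$
\begin{aligned}
\iota(B_T;B_{T'}\mid K,B_{T\cap T'})&\le x+\iota(B_T;B_{T'}\mid B_{T\cap T'})\\
&=x+2d_B(t)-d_B(t^2)-d_B(2t-t^2)\\
&\le x+2d_B(t).
\end{aligned}
$$

Thus $\phi^3\le\tilde\phi\le\alpha\ln Q$, and (10) finishes the proof. ∎

## Appendix C: Proof of Lemma 7

Assume (6). Put $E=(A[s],B[s])$, $t=\sqrt s$, $x=1000\eta$ and $V=X[x]$. We bound $\iota(V;E)$ from both sides.

*The defects are small.* Since $X$ is a function of the independent vectors $A$ and $B$, (5) gives

$$h(X\mid E)\le h(A\mid A[s])+h(B\mid B[s])\le0.9-d_A(s)-d_B(s).$$

By (5) again, the third inequality of (6) reads

$$\tau\,h(X\mid E)-d_{X|E}(1-\tau)\ge0.9\,\tau(1-\eta).$$

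As $x\le1-\tau$, concavity gives $d_{X|E}(x)\le d_{X|E}(1-\tau)/\tau$. Therefore

$$d_A(s)+d_B(s)+d_{X|E}(x)\le\eta.\tag{12}$$

*Lower bound.* We have $h(V)\ge x\,h(X)\ge x(1-\eta)$ and $h(V\mid E)\le0.9x+d_{X|E}(x)$. So

$$\iota(V;E)\ge0.1x-\eta-d_{X|E}(x).\tag{13}$$

*Upper bound.* Let $U$ be one of $A,B$, and let $E'$ be a sample of the other. For $s\le v\le1$, concavity gives $h(U[s]\mid V,E')\ge\frac sv\,h(U[v]\mid V,E')$. Since $U$ is independent of $E'$ and $d_U\ge0$, it follows that

$$\iota(V;U[s]\mid E')\le d_U(s)+\frac sv\,\iota(V;U[v]\mid E').\tag{14}$$

The first inequality of (6) gives $\iota(V;A[s])\le\eta$. Apply (14) first with $(U,v)=(B,t)$, where $s/t=t$, and then with $(U,v)=(A,1)$, using $h(V)\le x$:

$$
\begin{aligned}
\iota(V;E)&\le\eta+d_B(s)+t\,\iota(V;B[t]\mid A[s])\\
&\le\eta+d_B(s)+t\big[\iota(V;B[t])+\iota(V;A[s]\mid B[t])\big]\\
&\le\eta+d_B(s)+t\big[\iota(V;B[t])+d_A(s)+sx\big].
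\end{aligned}
$$

Together with (12) and (13), this gives

$$0.1-st\le\frac{3\eta}{x}+\frac{t}{x}\,\iota(V;B[t]).\tag{15}$$

*Contradiction.* Concavity and (12) give $d_B(t)\le(t/s)\,d_B(s)\le\sqrt5\,\eta$. The second inequality of (6) gives $1-h(X\mid B[t^2])\le\eta$. So $\alpha\le2006\eta$ in Lemma 6, and

$$\frac{\iota(V;B[t])}{x}\le(\ln2)^{-2/3}\,(2006\cdot10^{-9})^{1/3}<0.0162 .$$

The right side of (15) is therefore below $0.003+0.448\cdot0.0162<0.0103$. Its left side is $0.1-5^{-3/2}>0.0105$. ∎
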